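# AutoLandmark: An Algorithm for Policy Evaluation in POMDPs with Unknown Landmarks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partially observable Markov decision process (POMDP), bootstrapping from aliased observations biases value estimates, while never bootstrapping makes them noisy. James and Singh proposed bootstrapping only at *landmarks*, observations that identify the state. Their main theorem asserts convergence to the Monte-Carlo Q-values. It gives no rate, and it needs exact landmarks that are labelled in advance. We present AutoLandmark, which converges to the same values without labels. After $n$ steps, with probability $1-\delta$, its error is at most

$$\Big(\sqrt{2\ln(1/\delta)}+\sqrt{2\ln(2^m/\delta)}+O(1)\Big)\frac{\sigma_L}{\sqrt n}$$

plus a lower-order term. Here $m$ is the number of candidate landmarks, and $\sigma_L^2$ is the asymptotic variance obtained by bootstrapping at the true landmark set $L$. We prove that no algorithm can improve this multiplier by more than an additive constant. The upper bound extends to landmarks that are occasionally misleading.

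**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** reinforcement learning, POMDP, landmark, eligibility trace, adaptive estimation

## 1. INTRODUCTION

When an agent observes its state, temporal difference (TD) methods pool all the trajectories that pass through that state. This can make them far more accurate than Monte-Carlo [4]. When the state is hidden, the same pooling mixes trajectories with different futures, and the resulting bias persists with unlimited data.

James and Singh's SarsaLandmark [11] clears its eligibility trace, and so bootstraps, only at landmarks. Their Theorem 1 says that under a memoryless policy it converges with probability one to the Monte-Carlo Q-values. They argue informally that its variance is lower. The agent must be told where the landmarks are. A missing label wastes a landmark, and one wrong label can destroy consistency.

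Later work sharpens parts of this picture. Yu, Mahmood and Sutton [20] study the equations solved by TD with a prescribed, history-dependent trace decay. Mou et al. [14] give instance-optimal bounds for estimating the TD($\lambda$) fixed point, and leave the analysis of a data-driven $\lambda$ open. Mou and Qian [15] show that batch TD competes with bootstrapping on any well-visited set of states. Their result is the closest to ours in form, but their states are fully observed, so bootstrapping is always safe.

Other methods adapt the trace [16, 19] or detect aliasing [1], without error bounds relative to an agent that knows the landmarks. Su et al. [18] prove an oracle inequality for choosing among policy evaluators. It requires a known ordering along which bias increases and variance decreases, and sets of candidate landmarks have no such ordering.

In this paper we remove the need for labels and determine what their absence costs. We contribute *a)* a counterexample showing that the theorem of [11] fails for the replacing traces printed there (in Section 4), *b)* the AutoLandmark algorithm (in Section 5), *c)* convergence and finite-sample guarantees for unknown and imperfect landmarks, with a proof that exact landmarks never increase asymptotic variance (in Section 6), and *d)* a matching lower bound for all algorithms (in Section 7). To our knowledge, no guarantee of this kind was known for unknown landmarks.

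Our selection rule builds on adaptive estimation in statistics. Comparing two estimators through a third that combines them comes from [6, 12], and intersecting confidence intervals from [7]. Adaptation over non-nested Gaussian models is studied in [3, 13]. The new fact that makes these ideas apply is Lemma 2: cutting the trace at a landmark preserves the limit and cannot increase the variance, *even when the trace is also being cut in the wrong places*.

## 2. POMDP BACKGROUND

States, actions and observations range over finite sets, and $O$ is the set of observations. Rewards lie in $[0,1]$, the discount factor is $\gamma<1$, and $H=1/(1-\gamma)$. Given the past, the law of $(r_t,s_{t+1})$ depends only on $(s_t,a_t)$. The observation $o_t$ is drawn given $s_t$, and $a_t$ is drawn from a memoryless policy $\pi(\cdot|o_t)$.

Write $Z_t=(s_t,o_t,a_t)$, $x_t=(o_t,a_t)$ and $\mathcal H_t=(Z_0,r_0,\dots,Z_t)$. We assume that every observation can occur, and that the chain $Z_t$, with transition matrix $P$, is irreducible on the triples that can occur. It may be periodic and may start anywhere. Unconditional expectations $E$ and probabilities $\mathrm{Prob}$ refer to its two-sided stationary version.

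Let $\mu$ be the stationary law of $x_t$ and $X$ its support. The target, as in [11], is

$$Q^\pi(o,a)=\sum_s \mathrm{Prob}(s|o)\,Q^{\pi_M}(s,a)=E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,x_0=(o,a)\Big],\tag{1}$$

where $Q^{\pi_M}$ is the Q-function that $\pi$ induces in the underlying MDP.

**Definition 1.** *Let $s(o)$ be a most probable state given $o$. The ambiguity of $L\subseteq O$ is*
$$\varepsilon(L)=\mathrm{Prob}\big(o_0\in L,\ s_0\ne s(o_0)\big).$$
*An observation $o$ is a landmark if $\varepsilon(\{o\})=0$.*

The observation of any landmark state of [11] is a landmark in this sense.

Let $T$ be the least number such that $\|\sum_{t=0}^kP^tg\|_\infty\le T\|g\|_\infty$ for all $k$ and all $g$ of stationary mean zero. It is finite, and is at most a constant times the mixing time. Put

$$K=\max\{2,\ H,\ T,\ 1/\min_{x\in X}\mu(x)\}.$$

The agent does not know $K$. We write $f\lesssim g$ if $f\le K^{O(1)}g$ with an absolute exponent. Since $|X|\le K$, the choice among the usual norms on $\mathbb R^X$ does not affect such bounds.

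## 3. SARSALANDMARK BACKGROUND

We use the least-squares form [2] of SarsaLandmark, with accumulating traces. We define it for any *cut set* $C\subseteq O$, whether or not its members are landmarks.

Let $u_t\in\mathbb R^X$ be the indicator vector of $x_t$, and let $\lambda_t^C=\mathbf 1\{o_t\notin C\}$. Starting from $\eta^C_{-1}=0$, compute

$$\eta^C_t=u_t+\gamma\lambda^C_t\eta^C_{t-1},\qquad \hat A_C=\frac1n\sum_{t<n}\eta^C_t(u_t-\gamma u_{t+1})^\top,\qquad \hat b_C=\frac1n\sum_{t<n}\eta^C_tr_t .$$

The estimate is $\hat Q_C=\hat A_C^{-1}\hat b_C$. Taking $C=\emptyset$ gives Monte-Carlo, and $C=O$ gives batch Sarsa(0).

Let $A_C$ and $b_C$ be the stationary means of the summands, with the trace running from the infinite past. Let $Q_C=A_C^{-1}b_C$ and $\tau=\min\{t\ge1:o_t\in C\}$, with $\gamma^\infty=0$. Stationarity and telescoping give

$$A_C=\mathrm{diag}(\mu)(I-N_C),\qquad N_C(x,x')=E[\gamma^\tau\mathbf 1\{x_\tau=x'\}\mid x_0=x],\qquad b_C=E\Big[u_0\sum_{t<\tau}\gamma^tr_t\Big].\tag{2}$$

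The rows of $N_C$ sum to at most $\gamma$. Hence $\|A_C^{-1}\|\lesssim1$, $Q_C\in[0,H]^X$ and $Q_\emptyset=Q^\pi$.

We estimate $\theta\cdot Q^\pi$ for a given $\theta$ with $\|\theta\|_1\le1$. This covers a single Q-value, or half the difference between two. Define

$$d^C_t=r_t+\gamma Q_C(x_{t+1})-Q_C(x_t),\qquad \sigma_C^2=\lim_{n\to\infty}\frac1nE\Big(\sum_{t<n}\theta^\top A_C^{-1}\eta_t^Cd_t^C\Big)^2 .$$

Section 6 shows that this limit exists and is the asymptotic variance of $\theta\cdot\hat Q_C$.

## 4. MOTIVATING COUNTEREXAMPLES

### 4.1 Replacing traces

The update printed in [11] resets the current pair's trace to 1 instead of adding 1. Such traces are known to weight repeated visits differently [17], and here this changes the limit.

Take $0<\gamma<1$, one action and three states. State 0 is a landmark, which stays put or moves to state 1 with equal probability. State 1 moves to 2, and 2 moves to 0. States 1 and 2 both emit $o$. Leaving state 2 pays 1, and nothing else pays. If $v\ge1$ is the value of state 2, then $Q^\pi(o)=(1+\gamma)v/2$.

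With replacing traces, $Q(o)$ is updated twice in each pass through states 1 and 2, both times with trace 1. If $Q$ converged to $Q^\pi$, the sum of the two TD-errors would tend to

$$v-(2-\gamma)Q^\pi(o)=-\gamma(1-\gamma)v/2<0.$$

Passes occur with positive frequency, so step sizes $1/t$ would then drive $Q(o)$ to $-\infty$, a contradiction. Convergence to (1) therefore has probability zero. This is why we accumulate.

### 4.2 Missing and wrong labels

Take one action and $O=\{\star,\circ,1,\dots,m\}$, and let $\theta$ select $\star$. Time is divided into independent rounds. A round starts at $\star$ with probability $p\le1/2$, and otherwise at $\circ$. Independently, it then visits a *route* $I\subseteq\{1,\dots,m\}$ in increasing order, chosen with probability $f_I$. The step that ends a nonempty route, called an *exit*, pays a fair Bernoulli reward. Every other step pays $1/2$.

We use only route laws for which the observations form a Markov chain, and take the observations as states. In this *base model* every observation is a landmark. Let $\bar\tau$ be the mean length of a round, and let $\mu'=\min_{x\ne\star}\mu(x)$. We claim that for every $U\subseteq\{1,\dots,m\}$,

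$$\Bigg|\sigma_{O\setminus U}-\frac12\sqrt{\frac{\bar\tau}{p}\sum_{\emptyset\ne I\subseteq U}\gamma^{2|I|}f_I}\Bigg|\le\frac H{\mu'}.\tag{3}$$

To see this, let $C=O\setminus U$. Then $Q_C\equiv H/2$, and the TD-errors are independent values $\pm1/2$ at exits and zero elsewhere. So $2\sigma_C$ is the $L^2$ norm of $\theta^\top A_C^{-1}\eta_0^C\mathbf 1\{\text{exit}\}$.

The matrix $R=(I-N_C)^{-1}$ is nonnegative with row sums at most $H$. Since $N_C(\cdot,\star)\le p$, we have $1\le R(\star,\star)\le1+Hp$. Also $\mu(\star)=p/\bar\tau$, $\bar\tau\le1/\mu'$, and trace entries are at most 1. By (2), $\theta^\top A_C^{-1}\eta^C_0$ is therefore within $2H/\mu'$ of $(\bar\tau/p)\eta^C_0(\star)$.

At an exit, $\eta_0^C(\star)=\gamma^{|I|}$ if the round began at $\star$ and $I\subseteq U$, and it is zero otherwise. Exits from rounds with start $\star$ and route $I$ have frequency $pf_I/\bar\tau$. The triangle inequality gives (3).

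As $p\to0$, $\sigma_O$ stays bounded while $\sigma_{\{\star,\circ\}}\to\infty$. Ignoring unlabelled landmarks can thus cost an unbounded factor.

Trusting them is also unsafe. A hidden bit carried through $U$ could remember that the round began at $\star$ and change the exit reward. The observations would have the same law, but the members of $U$ would no longer be landmarks.

## 5. AUTOLANDMARK

The idea is that adding true landmarks to a cut set should barely move its estimate. We test each candidate set in this way against every cut set, and trust it less the more it moves them.

The inputs are:

- a confidence level $\delta\in(0,1)$;
- a family $\mathcal F$ of cut sets, closed under unions, with a member $L_0$ contained in all the others;
- weights $w_C>0$ with $\sum_{C\in\mathcal F}w_C\le1$.

With no prior knowledge, $\mathcal F$ consists of all subsets of $O$, the weights are equal, and $L_0=\emptyset$. Put

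$$z=\sqrt{2\ln(6/\delta)},\qquad z_C=\sqrt{z^2+2\ln(1/w_C)},\qquad k=\lfloor\sqrt n\rfloor .$$

**Step 1.** For each $C\in\mathcal F$ compute $q_C=\theta\cdot\hat Q_C$. Divide the first $k^2$ steps into $k$ consecutive blocks of length $k$. With $\hat d_t^C$ the TD-error of $\hat Q_C$, form the batch-means variance estimate and a radius:

$$\hat\sigma_C^2=\frac1{k^2}\sum_{i=1}^k\Big(\sum_{t\in\text{block }i}\theta^\top\hat A_C^{-1}\eta^C_t\hat d^C_t\Big)^2,\qquad \rho_C=\frac{z_C\hat\sigma_C}{\sqrt n}+n^{-2/3}.$$

If $\hat A_C$ is singular, use $\hat Q_C=0$ and $\hat\sigma_C=0$.

**Step 2.** For each $L\in\mathcal F$ compute the penalty

$$\beta_L=\max_{C\in\mathcal F}\big(|q_{C\cup L}-q_C|-\rho_C\big)_+ .$$

**Step 3.** Output the midpoint $q$ of

$$\bigcap_{L\in\mathcal F}\,[\,q_L-\rho_L-\beta_L,\ q_L+\rho_L+\beta_L\,].$$

The intersection is never empty. Passing through $q_{L\cup L'}$ gives

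$$|q_L-q_{L'}|\le(\rho_L+\beta_{L'})+(\rho_{L'}+\beta_L),$$

so no left endpoint exceeds any right endpoint. Consequently,

$$|q-q_L|\le\rho_L+\beta_L\quad\text{for all }L\in\mathcal F.\tag{4}$$

The algorithm makes two passes over the data at $O(|\mathcal F||X|)$ operations per step. It also needs $O(|\mathcal F|)$ linear solves and $|\mathcal F|^2$ comparisons. If $\mathcal F=\{L\}$, it returns the SarsaLandmark estimate $q_L$.

## 6. ANALYSIS FOR POLICY EVALUATION

Let $w_{\min}$ be the smallest weight.

**THEOREM 1.** *There is an absolute constant $c$ such that the following holds for every POMDP and policy as in Section 2. Fix any $L\in\mathcal F$ and any $n\ge\big(K\ln\frac6{\delta w_{\min}}\big)^c$. With probability at least $1-\delta$,*

$$|q-\theta\cdot Q^\pi|\le(z+z_L)\frac{\sigma_L}{\sqrt n}+K^c\varepsilon(L)+2n^{-2/3},\tag{5}$$

$$|q_L-\theta\cdot Q^\pi|\le z\frac{\sigma_L}{\sqrt n}+K^c\varepsilon(L)+n^{-2/3}.\tag{6}$$

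*If $\varepsilon(L_0)=0$, in particular if $L_0=\emptyset$, then $q\to\theta\cdot Q^\pi$ with probability one.*

AutoLandmark is not told $L$, so (5) holds for the set that minimizes its right side. The number of hidden states does not appear.

The proof has four parts. We write the noise as a martingale (Lemma 1), compare cut sets (Lemma 2), control empirical quantities (Lemmas 3 and 4), and then apply (4).

### 6.1 A martingale form of the noise

We use the classical martingale approximation [8]. For a mean-zero function $g$ of $Z$, let $\psi$ be the mean-zero solution of $\psi-P\psi=g$. It is the Cesàro limit of the sums $\sum_{t\le j}P^tg$, so $\|\psi\|_\infty\le T\|g\|_\infty$. Set

$$\zeta_t[g]=\psi(Z_{t+1})-P\psi(Z_t),$$

coordinatewise if $g$ is a vector. This is a martingale difference that is linear in $g$. For scalar $g$,

$$E\,\zeta_0[g]^2=E[\psi^2-(P\psi)^2]=E[g(\psi+P\psi)]\le2T\|g\|_\infty E|g|.\tag{7}$$

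Let $h_C(Z_0)=E[\sum_{t<\tau}\gamma^td_t^C\mid Z_0]$, so that $|h_C|\lesssim1$. By stationarity,

$$E[u_0h_C(Z_0)]=E[\eta_0^Cd_0^C]=b_C-A_CQ_C=0.\tag{8}$$

Viewing $u$ as a function of $Z$, define

$$\xi_t^C=d_t^C+\gamma\lambda^C_{t+1}h_C(Z_{t+1})-h_C(Z_t),\qquad M^C_t=A_C^{-1}\big(\eta_t^C\xi^C_t+\zeta_t[uh_C]\big).$$

**LEMMA 1.** *We have $E[M_t^C|\mathcal H_t]=0$ and $\|M_t^C\|\lesssim1$. Over any interval of times, $\|\sum_t(A_C^{-1}\eta^C_td^C_t-M^C_t)\|\lesssim1$. Hence $\sigma_C^2=E(\theta\cdot M_0^C)^2$.*

**Proof.** Conditioning on the first step in the definition of $h_C$ gives $E[\xi_t^C|\mathcal H_t]=0$. Every factor in $M_t^C$ is $\lesssim1$. Since $\gamma\lambda^C_{t+1}\eta^C_t=\eta^C_{t+1}-u_{t+1}$,

$$\eta^C_t\xi^C_t+\zeta_t[uh_C]=\eta^C_td^C_t+\Psi_{t+1}-\Psi_t,\qquad \Psi_t=\eta_t^Ch_C(Z_t)+P\psi(Z_t),$$

where $\psi$ corresponds to $g=uh_C$. The differences telescope, and $\|\Psi_t\|\lesssim1$. ∎

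### 6.2 Adding landmarks to an arbitrary cut set

**LEMMA 2.** *Let $C,L\subseteq O$, $D=C\cup L$ and $\varepsilon=\varepsilon(L)$. Then $\|Q_D-Q_C\|\lesssim\varepsilon$ and*

$$\Big(\sigma_D^2+E\big(\theta\cdot M_0^C-\theta\cdot M^D_0\big)^2\Big)^{1/2}\le\sigma_C+K^{O(1)}\sqrt\varepsilon .$$

**Proof.** Replacing $L$ by $L\setminus C$ cannot increase $\varepsilon$, so assume the two are disjoint. Let $\chi_t=\mathbf 1\{o_t\in L\}$, so that $\lambda^C=\lambda^D+\chi$.

Suppose a random variable $V$ satisfies $|V|\le1$, $V=\chi_0V$ and $E[V|x_0]=0$. Then for every function $F$,

$$|E[VF(Z_0)]|\le2\varepsilon\|F\|_\infty.\tag{9}$$

Indeed, replacing $s_0$ by $s(o_0)$ inside $F$ makes the expectation zero, and changes the product with probability at most $\varepsilon$. By (8), we may apply (9) to a multiple of $\chi h_C$ with $F=\mathrm{sign}(h_C)$, and likewise for $D$. This gives

$$E|\chi h_C|+E|\chi h_D|\lesssim\varepsilon.\tag{10}$$

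*The limits.* The operator $P_DF=\gamma P(\lambda^DF)$ has norm at most $\gamma$ on $L^\infty$ and on the stationary $L^1$ space. With $\bar d_C(Z_0)=E[d_0^C|Z_0]$,

$$h_C=\bar d_C+P_Dh_C+\gamma P(\chi h_C),\qquad h_D=\bar d_D+P_Dh_D.$$

Let $h'=(I-P_D)^{-1}\bar d_C$. By (10), $E|h_C-h'|\lesssim\varepsilon$. Stationarity gives

$$E[u_0h'(Z_0)]=E[\eta_0^Dd_0^C]=A_D(Q_D-Q_C).$$

Comparing with (8), we obtain $\|Q_D-Q_C\|\lesssim\varepsilon$. It follows that $|d_0^C-d_0^D|\lesssim\varepsilon$ and $\|h'-h_D\|_\infty\lesssim\varepsilon$. Using (10) again,

$$E|h_C-h_D|\lesssim\varepsilon,\qquad E|\xi_0^C-\xi_0^D|\lesssim\varepsilon.\tag{11}$$

*The traces.* Let $v_t=\gamma\chi_t\eta^C_{t-1}$ be the trace carried into $L$. Define a matrix $\Gamma$ by $\Gamma u_t=E[v_t|x_t]$. Then $\|\Gamma\|\lesssim1$, and $\Gamma u_t=0$ when $o_t\notin L$. Put

$$\tilde v_t=v_t-\Gamma u_t,\qquad y_t=\eta^C_t-(I+\Gamma)\eta^D_t.$$

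The two trace recursions give $y_t=\tilde v_t+\gamma\lambda_t^Dy_{t-1}$, so

$$y_0=\sum_{j\ge0}\gamma^j\lambda^D_{-j+1}\cdots\lambda^D_0\,\tilde v_{-j}.$$

Let $\Phi$ be a bounded function of $(\eta_0^D,Z_0,r_0,Z_1)$. The $j$th term of $y_0$ vanishes unless $o_{-j}\in L$. In that case the $D$-trace is cleared at time $-j$, so $\Phi$ depends only on the trajectory from that time on. By the Markov property, the term contributes $\gamma^jE[\tilde v_{-j}F_j(Z_{-j})]$ to $E[y_0\Phi]$, for some $F_j$ with $\|F_j\|_\infty\le\|\Phi\|_\infty$. Applying (9) to each coordinate and summing over $j$,

$$\|E[y_0\Phi]\|\lesssim\varepsilon\|\Phi\|_\infty.\tag{12}$$

Taking for $\Phi$ the entries of $u_0-\gamma u_1$ gives $\|A_C-(I+\Gamma)A_D\|\lesssim\varepsilon$. Hence

$$\|A_C^{-1}(I+\Gamma)-A_D^{-1}\|\lesssim\varepsilon.\tag{13}$$

*The variances.* Substitute $\eta_0^C=y_0+(I+\Gamma)\eta_0^D$ in $M_0^C$ and make three replacements, each of $L^2$ cost $\lesssim\sqrt\varepsilon$.

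1. Replace $\xi_0^C$ by $\xi_0^D$. The cost follows from (11) and boundedness.
2. Replace $\zeta_0[uh_C]$ by $(I+\Gamma)\zeta_0[uh_D]$. The difference is $\zeta_0[u(h_C-h_D)-\Gamma uh_D]$, so the cost follows from (7), (10) and (11).
3. Replace $A_C^{-1}(I+\Gamma)$ by $A_D^{-1}$. The cost follows from (13).

The result is

$$\theta\cdot M_0^C=\theta\cdot M_0^D+Y+W,\qquad Y=\theta^\top A_C^{-1}y_0\,\xi_0^D,\qquad \|W\|_2\lesssim\sqrt\varepsilon .$$

Apply (12) with $\Phi=\xi_0^D\,\theta\cdot M_0^D$ to get $|E[Y\,\theta\cdot M_0^D]|\lesssim\varepsilon$. Therefore

$$\sigma_D^2+\|Y\|_2^2\le(\sigma_C+\|W\|_2)^2+K^{O(1)}\varepsilon,$$

and the triangle inequality completes the proof. ∎

### 6.3 Concentration

We use Azuma's inequality and the following form of Freedman's inequality [5]. If $Y_t$ are martingale differences with $|Y_t|\le R$, then for all $V,y>0$,

$$\Pr\Big(\Big|\sum_tY_t\Big|>y\sqrt V+\frac{Ry^2}3\ \text{ and }\ \sum_tE[Y_t^2|\text{past}]\le V\Big)\le2e^{-y^2/2}.\tag{14}$$

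**LEMMA 3.** *Let $\phi_t$ be a polynomial of degree at most two in the entries of two traces $\eta^C_t,\eta^D_t$. Suppose its coefficients are fixed functions of $(Z_t,r_t,Z_{t+1})$ of size $\lesssim1$. Let $\bar\phi$ be its stationary mean. On the agent's trajectory:*

*(i) $|\sum_{t=i}^{i'}(E[\phi_t|\mathcal H_i]-\bar\phi)|\lesssim1$ for all $0\le i\le i'$.*

*(ii) For $\ell\ge1$, with probability at least $1-2e^{-\ell}$, $|\sum_{t<n}(\phi_t-\bar\phi)|\lesssim\sqrt{n\ell}$.*

**Proof.** Expand the traces and group terms by their largest lag $j$. This gives $\phi_t=\sum_{j\le t}\phi_t^{(j)}$, where $\phi_t^{(j)}$ is a fixed function of $(Z_{t-j},\dots,Z_t,r_t,Z_{t+1})$. It is bounded by some $B_j\lesssim(j+1)\gamma^j$. Also $\bar\phi=\sum_{j\ge0}E\phi_0^{(j)}$.

For each $j$, the times $i\le t<i+j$ contribute at most $2jB_j$ to the sum in (i). At later times, condition on $Z_{t-j}$. The resulting terms are successive powers of $P$ applied to one mean-zero function, so they contribute at most $2TB_j$. Summing over $j$ proves (i).

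By (i), the Doob martingale of $\sum_{t<n}(\phi_t-\bar\phi)$ has initial value and increments $\lesssim1$. Azuma's inequality gives (ii). ∎

From now on let $\ell=\ln(12n/(\delta w_{\min}))$, so that $z_C^2\le2\ell$ for every $C$.

**LEMMA 4.** *Fix $L$ and $n$ as in Theorem 1, with $c$ large enough. With probability at least $1-\delta/3$, the following hold for all $C\in\mathcal F$.*

*(a) $|q_C-\theta\cdot Q_C-\frac1n\sum_{t<n}\theta\cdot M_t^C|\lesssim\ell/n$.*

*(b) $|\hat\sigma_C-\sigma_C|\lesssim\ell n^{-1/4}$.*

*(c) For $Y_t=\theta\cdot M_t^C$ and for $Y_t=\theta\cdot(M_t^C-M_t^{C\cup L})$,*
$$\Big|\sum_{t<n}E[Y_t^2|\mathcal H_t]-nEY_0^2\Big|\lesssim\sqrt{n\ell}.$$

**Proof.** Part (c) is a case of Lemma 3(ii). For the other parts we drop the index $C$.

*(a)* Lemma 3(ii), applied entrywise, shows that $\hat A-A$ and $\frac1n\sum_t\eta_td_t$ have norm $\lesssim\sqrt{\ell/n}$. The lower bound on $n$ then makes $\hat A$ invertible, with $\|\hat A^{-1}-A^{-1}\|\lesssim\sqrt{\ell/n}$. Now

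$$\hat Q-Q=\hat A^{-1}\frac1n\sum_{t<n}\eta_td_t .$$

This gives $\|\hat Q-Q\|\lesssim\sqrt{\ell/n}$ and, with Lemma 1, part (a).

*(b)* Let $S_i$ be the sum of $\theta\cdot M_t$ over block $i$. Put $G_i=S_i^2/k$ and $\tilde\sigma^2=\frac1k\sum_iG_i$. By Lemma 1 and the bounds just proved, each block sum in $\hat\sigma^2$ differs from $S_i$ by $\lesssim1+k\sqrt{\ell/n}\lesssim\sqrt\ell$. Hence $|\hat\sigma-\tilde\sigma|\lesssim\sqrt{\ell/k}$.

Condition on the history at the start of block $i$. By orthogonality of martingale differences and Lemma 3(i), the mean of $G_i$ is within $K^{O(1)}/k$ of $\sigma^2$. By Azuma's inequality, $G_i$ exceeds a threshold $G_{\max}=K^{O(1)}\ell$ with probability at most $2e^{-\ell}$.

We always have $G_i\lesssim k$, and $e^{-\ell}\le k^{-2}$. So $\min(G_i,G_{\max})$ also has conditional mean within $K^{O(1)}/k$ of $\sigma^2$. Its conditional variance is at most $G_{\max}$ times that mean. Apply (14) to the centered truncated variables with $y^2=2\ell$. When no truncation occurs, this yields

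$$|\tilde\sigma^2-\sigma^2|\le\sigma\omega+\omega^2,\qquad \omega=K^{O(1)}\ell/\sqrt k .$$

Considering $\sigma\ge\omega$ and $\sigma<\omega$ separately gives $|\tilde\sigma-\sigma|\le2\omega$. This proves (b).

For each $C$ we excluded at most $K^2+K+k+3\le2n$ events, each of probability at most $2e^{-\ell}$. Since $|\mathcal F|\le1/w_{\min}$, their total probability is at most $\delta/3$. ∎

### 6.4 Proof of Theorem 1

Let $\varepsilon=\varepsilon(L)$. We write $e_n$ for any quantity that is $\lesssim\ell^{3/2}n^{-3/4}$. When $c$ is large enough, each such quantity below is at most $\frac12n^{-2/3}$.

Apply (14), with $V$ supplied by Lemma 4(c), to $\theta\cdot M_t^L$ with $y=z$. Apply it also to each $\theta\cdot(M^C_t-M_t^{C\cup L})$ with $y=z_C$. Including Lemma 4, the total failure probability is at most

$$\delta/3+2e^{-z^2/2}+\sum_C2e^{-z_C^2/2}\le\delta .$$

Assume that no failure occurs. Lemma 4(a) and the first application give

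$$|q_L-\theta\cdot Q_L|\le z\sigma_L/\sqrt n+e_n.$$

Lemma 2 with $C=\emptyset$ gives $\|Q_L-Q^\pi\|\lesssim\varepsilon$. This proves (6), with $e_n$ in place of its last term.

For each $C\in\mathcal F$, the second application and Lemmas 2 and 4(a) give

$$|q_{C\cup L}-q_C|\le K^{O(1)}\varepsilon+\frac{z_C\big(\sigma_C+K^{O(1)}\sqrt\varepsilon\big)}{\sqrt n}+e_n .$$

We have $z_C\sqrt{\varepsilon/n}\le\varepsilon+\ell/n$. By Lemma 4(b), replacing $\sigma_C$ by $\hat\sigma_C$ costs $e_n$. The right side is therefore at most $K^{O(1)}\varepsilon+\rho_C$, and so $\beta_L\lesssim\varepsilon$.

Lemma 4(b) also gives $\rho_L\le z_L\sigma_L/\sqrt n+n^{-2/3}+e_n$. Substituting these bounds into (4) proves (5).

Finally, $\beta_{L_0}=0$ always, so $|q-q_{L_0}|\le\rho_{L_0}$. Neither $q_{L_0}$ nor $\hat\sigma_{L_0}$ depends on $\delta$, so for large $n$ we may apply (6) and Lemma 4(b) to them at level $n^{-2}$. If $\varepsilon(L_0)=0$, the Borel–Cantelli lemma gives $q_{L_0}\to\theta\cdot Q^\pi$ and $\rho_{L_0}\to0$ almost surely. ∎

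**COROLLARY 1.** *If $L$ consists of landmarks, then $\sqrt n(q_L-\theta\cdot Q^\pi)$ converges in law to $N(0,\sigma_L^2)$. For every $L'\subseteq L$ and every $\theta$, we have $\sigma_L\le\sigma_{L'}\le\sigma_\emptyset$.*

The first claim follows from Lemma 4(a,c) and the martingale central limit theorem. The second is Lemma 2 with $\varepsilon=0$. This makes the informal variance claim of [11] precise. By Section 4.2, the ratio $\sigma_\emptyset/\sigma_L$ can be arbitrarily large.

**COROLLARY 2.** *Let $L_0$ be a possibly empty set of known landmarks, and let $m$ other observations be candidates. Let $\mathcal F$ contain the union of $L_0$ with each set of candidates, with equal weights. Let $L$ consist of $L_0$ and the candidates that are landmarks. For $n\ge(K\ln(6\cdot2^m/\delta))^c$, with probability at least $1-\delta$,*

$$|q-\theta\cdot Q^\pi|\le\Big(z+\sqrt{z^2+2m\ln2}\Big)\frac{\sigma_L}{\sqrt n}+2n^{-2/3}.$$

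## 7. LOWER BOUNDS FOR UNKNOWN LANDMARKS

With labels the multiplier of $\sigma_L/\sqrt n$ is $z$, and without them it is $z+z_L$. We now show that this increase is necessary.

### 7.1 The optimal multipliers

Fix $0<\gamma<1$ and $0<\delta\le1/4$. Use the observations, single action and target of Section 4.2. Let $\mathcal F_m$ contain the $2^m$ subsets of $O$ that include $\star$ and $\circ$.

Call nonnegative multipliers $(c_L)_{L\in\mathcal F_m}$ *achievable* if some estimator $\hat q_n$ has the following property. For all $K_0,\iota>0$ there is an $n_0$ such that

$$\Pr\Big(|\hat q_n-Q^\pi(\star)|>\frac{c_L\sigma_L+\iota}{\sqrt n}\Big)\le\delta$$

whenever $n\ge n_0$, $K\le K_0$, and the set of landmarks is $L\in\mathcal F_m$. By Theorem 1, $c_L=z+z_L$ is achievable for every choice of weights.

**THEOREM 2.** *Let $a\ge0$ satisfy $\Pr(N(0,1)>a)=2\delta$. All achievable multipliers satisfy*

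$$\sum_{L\in\mathcal F_m,\ L\ne O}\exp\big(ac_L-c_L^2/2\big)\le8 .$$

*This holds even if we consider only POMDPs with at most $2m+2$ states.*

**Proof.** We turn an accurate estimator into a test against $2^m-1$ alternatives. We then use a truncated second moment, a standard device in signal detection [10].

*The models.* In the base model of Section 4.2, let the route skip each candidate independently with probability $\kappa$. The observations are then Markov, and $f_I=(1-\kappa)^{|I|}\kappa^{m-|I|}$.

For nonempty $U$, *model $U$* raises the mean exit reward to $1/2+\Delta_U$ in rounds that start at $\star$ and have route exactly $U$. To realize it, give each $i\in U$ a second state that also emits $i$. That state is used when the round began at $\star$ and its route so far is $U\cap\{1,\dots,i\}$. The landmarks of model $U$ are exactly $O\setminus U$, and its $K$ does not depend on $\Delta_U$.

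Fix any numbers $t_U>c_{O\setminus U}$, and put

$$\bar\sigma_U=\frac{\gamma^{|U|}}2\sqrt{\frac{\bar\tau f_U}p},\qquad \Delta_U=\frac{t_U}{2\sqrt{npf_U/\bar\tau}}.\tag{15}$$

Counting only the first round shows that $Q^\pi(\star)$ in model $U$ exceeds its base value by at least

$$\Delta_U\gamma^{|U|}f_U=t_U\bar\sigma_U/\sqrt n .$$

*The test.* As $\kappa\to0$, the term $I=U$ dominates the sum in (3). Choosing first $\kappa$ and then $p$ small makes $\sigma_{O\setminus U}/\bar\sigma_U$ arbitrarily close to 1 and $\sigma_O/\bar\sigma_U$ arbitrarily close to 0. Fix $\kappa$ and $p$ so that, in the base model,

$$c_O\sigma_O+c_{O\setminus U}\sigma_{O\setminus U}<t_U\bar\sigma_U\quad\text{for all nonempty }U.\tag{16}$$

By Lemma 1, $\sigma_{O\setminus U}$ in model $U$ is continuous in $\Delta_U$, so it tends to its base value as $n\to\infty$. For small $\iota$ and large $n$, the interval promised to contain $\hat q_n$ in the base model is thus disjoint from the one promised in each model $U$.

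Start every model at $\circ$, and let $\mathcal E$ be the event that $\hat q_n$ leaves the base interval. With subscript 0 for the base model,

$$\Pr\nolimits_0(\mathcal E)\le\delta,\qquad \Pr\nolimits_U(\mathcal E)\ge1-\delta.\tag{17}$$

*The limit on testing.* The observation sequence has the same law in all the models. The likelihood ratio $\Lambda_U$ of the data is a product of factors $1\pm2\Delta_U$, one for each completed round with start $\star$ and route $U$. The number of these rounds is $(1+o(1))npf_U/\bar\tau$ almost surely.

Different sets $U$ use different rounds. Conditioning on the observations and applying the central limit theorem shows that, in the base model, the ratios $\Lambda_U$ converge jointly in law to $\exp(t_Ug_U-t_U^2/2)$. Here the $g_U$ are independent standard normals. Define

$$e_U=\exp(at_U-t_U^2/2),\qquad e_+=\sum_Ue_U,\qquad \Lambda'_U=\Lambda_U\mathbf 1\{\Lambda_U\le1/e_U\},\qquad W=\sum_U\frac{e_U}{e_+}\Lambda'_U .$$

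The $\Lambda'_U$ are bounded and converge jointly to independent limits. In the limit the truncation reads $g_U\le t_U-a$. So $\Lambda_U'$ has limiting mean $2\delta$ and limiting second moment at most $2\delta/e_U$. It follows that

$$E_0W\to2\delta,\qquad \mathrm{Var}_0W\le2\delta/e_++o(1).$$

By (17),

$$E_0[\mathbf 1_{\mathcal E}\Lambda_U']\ge E_0\Lambda_U'-\Pr\nolimits_U(\mathcal E^c)\ge\delta-o(1).$$

Averaging over $U$ and using Cauchy–Schwarz,

$$\delta-o(1)\le E_0[\mathbf 1_{\mathcal E}W]\le\delta E_0W+\sqrt{\delta\,\mathrm{Var}_0W}\le2\delta^2+\delta\sqrt{2/e_+}+o(1).$$

Hence $e_+\le2/(1-2\delta)^2\le8$. Let each $t_U$ decrease to $c_{O\setminus U}$. ∎

To compare the two theorems, put $w_L=\frac18\exp(ac_L-c_L^2/2)$ for $L\ne O$. These weights sum to at most 1, so all but at most eight are below $1/8$. For each weight below $1/8$,

$$c_L=a+\sqrt{a^2+2\ln(1/(8w_L))}.$$

AutoLandmark with weights $w_L/2$, and weight $1/2$ on $O$, achieves $z+\sqrt{z^2+2\ln(2/w_L)}$. Gaussian tail bounds give $z-a=O(1)$ uniformly in $\delta\le1/4$. So a choice of weights matches any other algorithm, up to an additive constant, on all these landmark sets at once.

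**COROLLARY 3.** *For $m\ge4$ and $\delta\le1/4$, the infimum of the multipliers achievable simultaneously for all landmark sets is*

$$\sqrt{2\ln(1/\delta)}+\sqrt{2\ln(2^m/\delta)}+O(1),$$

*where $O(1)$ is bounded by an absolute constant.*

The upper bound is Corollary 2. For the lower bound, some $w_L$ is at most $1/(2^m-1)<1/8$. For that set, $c_L\ge a+\sqrt{a^2+2(m-4)\ln2}$.

### 7.2 Without exponentially rare events

The preceding proof uses very rare routes. The order $\sqrt m$ does not depend on them.

**PROPOSITION 1.** *Fix $0<\gamma<1$ and let $m=5j2^j$ with $j$ large. The common multiplier $\sqrt m/12$ is not achievable, even among POMDPs whose $K$ is bounded by a suitable polynomial in $m$.*

**Proof.** Arrange the candidates in $5j$ consecutive layers of size $2^j$. Let the route visit one uniform candidate in each layer, independently. Then $\bar\tau=5j+1$ and $\mu'\ge1/(2m)$.

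Let $U$ contain half of each layer. Model $U$ raises the exit reward in rounds that start at $\star$ and stay inside $U$, using a second state for each member of $U$. Define $\Delta$ and $\bar\sigma$ by (15), with $f_U$ replaced by $f=2^{-5j}$, and with

$$t^2=m/32,\qquad p=\gamma^{10j}f/(8Hm)^2.$$

Rounds are independent and have equal length, so $T\le2\bar\tau$. Thus $K$ is polynomial in $m$.

We have $\bar\sigma>4Hm$, while (3) gives $\sigma_O\le2Hm$ and $\sigma_{O\setminus U}\le\bar\sigma+2Hm$. Since $\sqrt m/12<t/2$, condition (16) holds for these sets $U$. Achievability would therefore imply (17).

Draw $U$ and $U'$ independently and uniformly. Let $\phi_i$ be the fraction of the members of $U$ in layer $i$ that also lie in $U'$. Multiplying over rounds gives

$$E_0[\Lambda_U\Lambda_{U'}]\le\exp\Big(t^2\prod_i\phi_i\Big).$$

Hoeffding's exponential-moment bound also holds for sampling without replacement [9]. It shows that the average of the $\phi_i$ exceeds $3/4$ with probability at most $e^{-m/16}$. Otherwise their product is at most $(3/4)^{5j}$.

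The likelihood ratio of the uniform mixture over $U$ therefore has second moment at most

$$\exp\big(t^2(3/4)^{5j}\big)+e^{-m/32},$$

which tends to 1 as $j\to\infty$. The total variation distance between the mixture and the base model tends to zero, uniformly in $n$. But (17) requires it to be at least $1-2\delta\ge1/2$. ∎

## 8. DISCUSSION

An agent can benefit from landmarks without being told where they are. AutoLandmark converges to the Q-values targeted by SarsaLandmark, and its error scales with the variance of an agent that has the labels. Corollary 3 determines the worst-case cost of the missing labels, including its leading constant.

The guarantees concern the least-squares algorithm under a fixed policy, and we have not optimized the exponent $c$. The running time is polynomial in $|\mathcal F|$, which is exponential in $m$ when nothing is known. It is polynomial when a bounded number of supplied labels may be wrong, since $\mathcal F$ then needs only $\emptyset$ and the sets omitting at most that many labels. Whether a polynomial-time algorithm can attain Corollary 2 in general remains open.

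## 9. REFERENCES

[1] C. Allen et al. Mitigating partial observability in sequential decision processes via the lambda discrepancy. In *NeurIPS*, 2024.

[2] J. A. Boyan. Technical update: Least-squares temporal difference learning. *Machine Learning*, 49, 2002.

[3] T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. *Annals of Statistics*, 33, 2005.

[4] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. In *ICML*, 2023.

[5] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[6] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39, 2011.

[7] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6, 1997.

[8] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10, 1969.

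[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[10] Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] M. R. James and S. Singh. SarsaLandmark: An algorithm for learning in POMDPs with landmarks. In *AAMAS*, 2009.

[12] G. Kerkyacharian, O. Lepski, and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. *Probability Theory and Related Fields*, 121, 2001.

[13] B. Laurent, C. Ludeña, and C. Prieur. Adaptive estimation of linear functionals by model selection. *Electronic Journal of Statistics*, 2, 2008.

[14] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.

[15] W. Mou and J. Qian. Temporal difference learning adapts to incomplete coverage: An oracle inequality over subgraphs. arXiv:2411.09731.

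[16] H. Penedones, C. Riquelme, et al. Adaptive temporal-difference learning for policy evaluation with per-state uncertainty estimates. arXiv:1906.07987.

[17] S. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22, 1996.

[18] Y. Su, P. Srinath, and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. In *ICML*, 2020.

[19] M. White and A. White. A greedy approach to adapting the trace parameter for temporal difference learning. In *AAMAS*, 2016.

[20] H. Yu, A. R. Mahmood, and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. *Journal of Machine Learning Research*, 19, 2018.
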